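# A Cell-by-Cell Proof of the Oracle Risk Bound for Dyadic CART and Optimal Regression Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dyadic CART and the Optimal Regression Tree (ORT) fit piecewise polynomials on a lattice by least squares, with a penalty $\lambda$ for each cell. Chatterjee and Goswami proved an oracle risk bound for both. This note gives a short proof that uses no concentration inequality, tail integration or count of partitions. Suppose there are $N$ sites, the noise is subgaussian with scale $\sigma$, and the polynomials form a space of dimension $K$. If $0<\delta<1$ and $\lambda\ge 4\sigma^2\log(2^KN^2)/\delta$, the risk is at most $(1-\delta)^{-1}$ times the best penalized approximation error. This implies the published theorem and removes its additive remainder. Slides presenting the theorem print the coefficient $1$ on the penalty in place of $(1-\delta)^{-1}$. That variant is not proved here, and the generic statement from which the slides deduce it is shown to be false.

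## 1. Introduction

Donoho [5] introduced Dyadic CART for denoising two-dimensional arrays. Chatterjee and Goswami [3] extended it to all dimensions and polynomial degrees, and studied it together with ORT, which searches over all decision trees. Their main result, also presented in the talk [7], is an oracle risk bound. Their rates for piecewise polynomial and bounded variation signals follow from it by deterministic approximation arguments.

### 1.1. Setup

Let $L_{d,n}=\{1,\dots,n\}^d$ and $N=n^d\ge2$. The data are
$$y=\theta^*+\sigma\epsilon ,$$
where $\theta^*\in\mathbb R^{L_{d,n}}$ is fixed and $\sigma>0$. The only assumption on the noise is
$$\mathbb E\,e^{\langle u,\epsilon\rangle}\le e^{\|u\|^2/2}\qquad\text{for all }u. \tag{1}$$
This forces $\mathbb E\epsilon=0$. It holds for independent centred subgaussian entries, once a common bound on their scales is absorbed into $\sigma$. Write $\mathrm{MSE}(\hat\theta,\theta^*)=N^{-1}\mathbb E\|\hat\theta-\theta^*\|^2$, and let $O_V$ denote orthogonal projection onto a subspace $V$.

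### 1.2. The estimators

A *rectangle* is a product of $d$ nonempty discrete intervals. It is determined by two corners, so $L_{d,n}$ contains at most $N^2$ rectangles.

Fix $r\ge0$. Let $\mathcal F$ be the space of arrays given by polynomials of total degree at most $r$, and let $K=\dim\mathcal F$. Piecewise constant fitting is the case $r=0$, $K=1$.

Let $\mathcal P$ be a nonempty family of partitions of $L_{d,n}$ into rectangles. For $\Pi\in\mathcal P$, let $S(\Pi)$ be the space of arrays that agree on each cell with some member of $\mathcal F$. Define
$$k_{\mathcal P}(\theta)=\min\{|\Pi|:\Pi\in\mathcal P,\ \theta\in S(\Pi)\},\qquad \min\emptyset=\infty,$$
and
$$\hat\Pi\in\operatorname*{argmin}_{\Pi\in\mathcal P}\Big(\|y-O_{S(\Pi)}y\|^2+\lambda|\Pi|\Big),\qquad \hat\theta_{\mathcal P,\lambda}=O_{S(\hat\Pi)}y .$$
Here and below, ties are broken by any measurable rule. There are three standard choices of $\mathcal P$.

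- **Dyadic CART** uses the partitions obtained by repeatedly halving a cell along a coordinate.
- **ORT** uses those obtained by repeatedly cutting a cell along a coordinate at any position.
- **The fully penalized estimator** uses all partitions into rectangles.

### 1.3. Main question

The proof outlined in [7] treats each partition as a separate model. It counts the models of each dimension and bounds the expected supremum of a normalized Gaussian process on each one. It then applies Gaussian concentration, takes a double union bound and integrates the tail.

Yet both the loss and the penalty are sums over cells, and there are only $N^2$ possible cells. *Can the bound be proved one cell at a time?*

It can. On a fitted cell $R$, the error $\hat\theta-\theta^*$ is a polynomial minus the fixed array $\theta^*$. It therefore lies in a space of dimension at most $K+1$ that depends neither on the noise nor on the other cells.

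Section 2 states the results and discusses earlier work. Section 3 contains the proofs, and Section 4 has concluding remarks.

## 2. Oracle risk bounds

### 2.1. Main result for Dyadic CART and ORT

Put
$$\lambda_0=4\sigma^2\log(2^KN^2)\le 12K\sigma^2\log N .$$

**Theorem 1 (Oracle risk bound).** *Assume (1). Let $\mathcal P$ be any nonempty family of rectangular partitions, let $0<\delta<1$, and let $\lambda\ge\lambda_0/\delta$. Then for every $\theta^*$,*
$$\mathbb E\|\hat\theta_{\mathcal P,\lambda}-\theta^*\|^2\le\frac1{1-\delta}\,\inf_{\theta}\Big(\|\theta-\theta^*\|^2+\lambda\,k_{\mathcal P}(\theta)\Big).$$

For example, take $r=0$, $\lambda\ge24\sigma^2\log N$ and $\delta=\lambda_0/\lambda\le\frac12$. Then $\lambda/(1-\delta)\le\lambda+2\lambda_0$, so in every dimension Dyadic CART and ORT satisfy
$$\mathrm{MSE}(\hat\theta_{\mathcal P,\lambda},\theta^*)\le\inf_\theta\left(2\,\frac{\|\theta-\theta^*\|^2}{N}+\frac{(\lambda+24\sigma^2\log N)\,k_{\mathcal P}(\theta)}{N}\right). \tag{2}$$

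Some comments on the statement and its history follow.

- **The published theorem.** Theorem 2.1 of [3] covers the three families above. With $K$ the dimension of the polynomial space and $\lambda\ge CK\sigma^2\log N/\delta$, it bounds the risk by
$$\inf_\theta\left(\frac{1+\delta}{1-\delta}\|\theta-\theta^*\|^2+\frac{\lambda\,k_{\mathcal P}(\theta)}{1-\delta}\right)+\frac{C\sigma^2}{\delta(1-\delta)} .$$
Theorem 1 implies this for all $d$, $r$ and $\delta$, with $C=12$. It drops the factor $1+\delta$ and the remainder, lowers $K\log N$ to order $K+\log N$, and does not require independent noise.

- **The constant on the slides.** The slides [7] display (2) with $\lambda$ in place of $\lambda+24\sigma^2\log N$. I do not prove that sharper display, and I do not know whether it holds for the two tree families. The proof outline in [7] yields $2\lambda$, and [3] states $\lambda/(1-\delta)$. The slides deduce the display from a generic bound with coefficient $1$, which Proposition 3 below refutes. The applications in [7] have unspecified constants and are unaffected.

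- **Proofs by model selection.** Bounds of this type belong to the theory of Birgé and Massart [2]. Short textbook proofs are given by Giraud [6, Chapter 2] and, for the BIC estimator, by Rigollet and Hütter [9]. Both obtain a deviation bound for each model and then sum over all models. Adjoining the true signal to a model is a device I take from [6]. The recent random design bounds of Xu, Ghosh and Tan [11] use a count of partitions and localized Rademacher complexities.

- **Proofs by cells.** Scott and Nowak [10] control the noise leaf by leaf in classification. The closest work in regression is by Demaret, Friedrich, Liebscher and Winkler [4], who bound noise projections on single cells. Their Lemma 1 works with the difference between the fit and a competitor, which lies in the sum of two partition spaces $A$ and $B$. Its proof in the arXiv version uses
$$\|O_{A+B}\xi\|^2\le2\|O_A\xi\|^2+2\|O_B\xi\|^2 .$$
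This can fail. For constants on $\{1,\dots,9\}$, with one partition cut after $4$, the other after $5$, and $\xi=e_5$, the two sides are $1$ and $4/5$.

- **What is new.** The step I have not found in earlier work is to adjoin $\theta^*$ *separately on each cell*. After this step, no two partitions interact and none has to be counted. The other ingredients are known. Lemma 4 is the Gaussian linearization used by Hsu, Kakade and Zhang [8], and bounding a selected term by a sum of exponentials is in the spirit of Barron and Cover [1].

### 2.2. A generic result

The talk [7] derives the tree bounds from a theorem about unions of subspaces. Theorem 1 does not need that classical result, but the same argument proves it.

Let $\mathcal S$ be a nonempty finite family of subspaces of $\mathbb R^N$, with union $\Theta$. Set
$$k_{\mathcal S}(\theta)=\min\{\dim S:\theta\in S\in\mathcal S\},\qquad \hat\theta_\lambda\in\operatorname*{argmin}_{\theta\in\Theta}\big(\|y-\theta\|^2+\lambda k_{\mathcal S}(\theta)\big).$$

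**Theorem 2 (Union of subspaces).** *Assume (1). Let $c\ge0$, and suppose that $\mathcal S$ has at most $N^{ck}$ members of each dimension $k\ge1$. If $0<\delta<1$ and $\lambda\ge4\sigma^2\log(4N^c)/\delta$, then*
$$\mathbb E\|\hat\theta_\lambda-\theta^*\|^2\le\frac1{1-\delta}\inf_{\theta\in\Theta}\Big(\|\theta-\theta^*\|^2+\lambda k_{\mathcal S}(\theta)\Big)+\frac{6\sigma^2}{\delta(1-\delta)} .$$
*The last term can be omitted if $\{0\}\notin\mathcal S$.*

The coefficient of $\lambda k_{\mathcal S}(\theta)$ cannot be lowered to $1$.

**Proposition 3.** *Let $N\ge2^{16}$, $\sigma=1$ and $\lambda=N$, and let $\epsilon$ consist of independent uniform signs. There are a signal $\theta^*$ and a family $\mathcal S$, with at most $N^k$ members of each dimension $k$, such that*
$$\mathbb E\|\hat\theta_\lambda-\theta^*\|^2\ge\inf_{\theta\in\Theta}\Big(2\|\theta-\theta^*\|^2+\lambda k_{\mathcal S}(\theta)\Big)+2N .$$

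## 3. Proofs

### 3.1. Proof of the main result

**Lemma 4.** *Under (1), every fixed subspace $V$ satisfies $\mathbb E\,e^{\|O_V\epsilon\|^2/4}\le2^{\dim V/2}$.*

*Proof.* Let $g$ be a standard Gaussian vector in $V$, independent of $\epsilon$. Integrating $e^{\langle g,\epsilon\rangle/\sqrt2}$ in the two possible orders gives
$$\mathbb E\,e^{\|O_V\epsilon\|^2/4}=\mathbb E\,e^{\langle g,\epsilon\rangle/\sqrt2}\le\mathbb E\,e^{\|g\|^2/4}=2^{\dim V/2}.\qquad\square$$

*Proof of Theorem 1.* For each rectangle $R$, define
$$V_R=\{(f+a\theta^*)\mathbf 1_R:f\in\mathcal F,\ a\in\mathbb R\},\qquad X_R=\tfrac14\|O_{V_R}\epsilon\|^2-\log(2^KN^2).$$
The space $V_R$ is not random, and its dimension is at most $K+1\le2K$. Lemma 4 therefore gives $\mathbb E\,e^{X_R}\le N^{-2}$.

Write $h=\hat\theta_{\mathcal P,\lambda}-\theta^*$ and fix $\theta$ with $k_{\mathcal P}(\theta)<\infty$. By optimality,
$$\|y-\hat\theta_{\mathcal P,\lambda}\|^2+\lambda|\hat\Pi|\le\|y-\theta\|^2+\lambda k_{\mathcal P}(\theta).$$
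Expanding the squares and splitting $h$ over the cells of $\hat\Pi$ gives
$$\|h\|^2\le\|\theta-\theta^*\|^2+\lambda k_{\mathcal P}(\theta)-2\sigma\langle\epsilon,\theta-\theta^*\rangle+\sum_{R\in\hat\Pi}\big(2\sigma\langle\epsilon,h\mathbf 1_R\rangle-\lambda\big). \tag{3}$$

For $R\in\hat\Pi$ we have $h\mathbf 1_R\in V_R$, so $\langle\epsilon,h\mathbf 1_R\rangle\le\|O_{V_R}\epsilon\|\,\|h\mathbf 1_R\|$. Apply $2ab\le\delta a^2+b^2/\delta$, then $\lambda\ge\lambda_0/\delta$ and $x\le e^x-1$:
$$\begin{aligned}2\sigma\langle\epsilon,h\mathbf 1_R\rangle-\lambda&\le\delta\|h\mathbf 1_R\|^2+\frac{\sigma^2}{\delta}\|O_{V_R}\epsilon\|^2-\lambda\\&\le\delta\|h\mathbf 1_R\|^2+\frac{4\sigma^2}{\delta}\big(e^{X_R}-1\big).\end{aligned} \tag{4}$$

Insert (4) into (3). The exponentials are positive and $\hat\Pi$ has at least one cell, so
$$(1-\delta)\|h\|^2\le\|\theta-\theta^*\|^2+\lambda k_{\mathcal P}(\theta)-2\sigma\langle\epsilon,\theta-\theta^*\rangle+\frac{4\sigma^2}{\delta}\Big(\sum_{\text{all }R}e^{X_R}-1\Big). \tag{5}$$
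The inner product has mean zero. The last bracket has mean at most $N^2\cdot N^{-2}-1=0$. Take expectations, and then the infimum over $\theta$. $\square$

### 3.2. Proof of the generic result

*Proof of Theorem 2.* Treat the whole index set as a single cell. For $S\in\mathcal S$, put
$$V_S=S+\mathbb R\theta^*,\qquad X_S=\tfrac14\|O_{V_S}\epsilon\|^2-\dim S\cdot\log(4N^c).$$
Choose $\hat S\in\mathcal S$ containing $\hat\theta_\lambda$ with $\dim\hat S=k_{\mathcal S}(\hat\theta_\lambda)$. Then $h=\hat\theta_\lambda-\theta^*$ lies in $V_{\hat S}$.

For $\theta\in\Theta$, optimality gives (3) with $k_{\mathcal S}$ in place of $k_{\mathcal P}$, and with the sum replaced by the single term $2\sigma\langle\epsilon,h\rangle-\lambda\dim\hat S$. As in (4),
$$2\sigma\langle\epsilon,h\rangle-\lambda\dim\hat S\le\delta\|h\|^2+\frac{4\sigma^2}{\delta}X_{\hat S}\le\delta\|h\|^2+\frac{4\sigma^2}{\delta}\Big(\sum_{S\in\mathcal S}e^{X_S}-1\Big).$$

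If $\dim S=k\ge1$, then $\dim V_S\le2k$, and Lemma 4 gives $\mathbb E\,e^{X_S}\le2^{-k}N^{-ck}$. These subspaces contribute at most $\sum_{k\ge1}2^{-k}=1$ to the expected sum. The zero subspace, if present, contributes at most $\sqrt2$. Since $4\sqrt2<6$, taking expectations proves both assertions. $\square$

### 3.3. The coefficient of the penalty

*Proof of Proposition 3.* Let $w$ range over the $2^{16}$ unit vectors with entries $\pm\frac14$ in coordinates $2,\dots,17$ and zeros elsewhere. Let $\mathcal S$ consist of $\mathbb R^N$ and the lines $\mathbb R(e_1+w)$, and take $\theta^*=\sqrt2\,(N+1)e_1$.

The projection of $\theta^*$ onto the line indexed by $w$ is $v_w=(N+1)(e_1+w)/\sqrt2$. Hence $\theta^*-v_w=(N+1)(e_1-w)/\sqrt2$, and every line is at distance $N+1$ from $\theta^*$.

Given $\epsilon$, choose $w$ with the same signs as $\epsilon$ on its support. Then $\langle\epsilon,e_1-w\rangle\le1-4=-3$, so the criterion at $v_w$ is
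$$\|y-v_w\|^2+\lambda\le(N+1)^2-3\sqrt2\,(N+1)+2N\le N^2-3 .$$
Any vector outside the lines pays the penalty $\lambda N=N^2$. Thus $\hat\theta_\lambda$ always lies on one of the lines, and $\|\hat\theta_\lambda-\theta^*\|^2\ge(N+1)^2$. The choice $\theta=\theta^*$ shows that the infimum in the proposition is at most $N^2$. $\square$

## 4. Concluding remarks

- The proof of Theorem 1 uses the geometry only through the number of possible cells. It applies under (1) to any fixed design and any fixed class of $M$ cells, with $\lambda_0=4\sigma^2\log(2^KM)$.
- Inequality (5) holds for every realization of the noise, simultaneously for all $\lambda\ge\lambda_0/\delta$. Theorem 1 therefore remains valid for a data-dependent penalty $\hat\lambda$ that is almost surely at least $\lambda_0/\delta$, with $\mathbb E\hat\lambda$ in place of $\lambda$ in the bound. Constructing such a penalty when $\sigma$ is unknown is not addressed here.
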